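# Maximizing a Sum of Sigmoids with Many Substitutable Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

Udell and Boyd showed that a sum of sigmoids is hard to maximize approximately over a general convex set, and gave an error bound that grows with the number of constraints. We ask what the S-shape costs in their allocation model when the number of resources is unrestricted and each group responds to a nonnegative weighted sum of them.

For an increasing sigmoid that vanishes at zero, replace the marginal return by the smaller of the marginal and the average return. With polynomially many convex problems, we find an allocation whose true value is at least the global optimum of this discounted problem, up to a chosen tolerance. The result extends to arbitrary Lipschitz terms and to every compact convex set with a submodular support function. Unless P = NP, the resulting approximation ratio is within a factor of two of the best possible for each bounded sigmoid of this kind. For the curve $x^\kappa/(1+x^\kappa)$ with $\kappa>1$, the threshold is exactly $1/\kappa$.

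For arbitrary nonnegative nondecreasing Lipschitz responses, extra resources can replace any assumption on shape. With $1+\eta$ times the resources, the threshold for the efficiently attainable fraction of the original optimum lies between $2\eta/(1+3\eta)$ and $2\eta$, unless P = NP. Four times the resources suffice to match the optimum to any relative tolerance.

## 1 Introduction

### 1.1 Overview

The first application of sigmoidal programming in Udell and Boyd (2015) is targeted marketing. An agent divides $m$ resources among $n$ groups, and each group responds along an S-shaped curve to a weighted sum of what it receives. One convex relaxation solves this problem with an error that grows with $m$, which is satisfactory when $m$ is much smaller than $n$. When $m$ is comparable to $n$, the bound can exceed the optimal value.

Their hardness results suggest that this is unavoidable. However, those results use constraints under which one activity needs several resources at once. In targeted marketing, any resource that reaches a group can stand in for any other. This leads to our question: *if the resources are substitutes, and there are arbitrarily many of them, how much does the S-shape cost an efficient algorithm?*

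We show that the cost depends only on the response curves. An algorithm can collect the full marginal return wherever it is below the average return, and the average return elsewhere. For Hill and Weibull curves, and for logistic curves with a large offset, the resulting ratio is optimal unless P = NP.

The ratio tends to zero as the curves approach step functions. In that regime we measure the cost in extra resources, and determine the exchange rate to first order. A fraction $\eta$ of extra resources buys a fraction $2\eta-O(\eta^2)$ of the optimum, and it is NP-hard to guarantee more than $2\eta$.

### 1.2 Outline

We define the constraint sets and the discounted objective in §2, give applications in §3, and review earlier work in §4. The theorems are stated in §5 and the algorithms are described in §6. In §7 we compute the ratio for standard curves. Appendices A–C contain the proofs.

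## 2 Problem definition

We study the problem

$$\begin{array}{ll}\text{maximize}&\sum_{i=1}^n f_i(x_i)\\ \text{subject to}&x\in\mathcal C,\end{array}\tag{1}$$

where $f_i:[l_i,u_i]\to\mathbf R$ is Lipschitz and $\mathcal C\subseteq\prod_i[l_i,u_i]$ is nonempty, compact and convex. Its optimal value is $p^\star$. We write $\vee$ and $\wedge$ for the entrywise maximum and minimum, and $e_i$ for the $i$th unit vector.

### 2.1 Substitutable sets

Let $h(\lambda)=\max_{x\in\mathcal C}\lambda^Tx$ be the support function. We call $\mathcal C$ *substitutable* if $h$ is submodular:

$$h(\lambda\vee\mu)+h(\lambda\wedge\mu)\le h(\lambda)+h(\mu),\qquad\lambda,\mu\in\mathbf R^n.$$

Informally, a higher price for one output never increases the supply of another.

Substitutability is preserved by Minkowski sums, which add support functions. It is preserved by projection onto a subset of the coordinates, which sets the other prices to zero.

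It is also preserved by a nonempty intersection with a bounded box $B$. The intersection has support function $\inf_\mu\,(h(\mu)+h_B(\lambda-\mu))$. Since $h_B$ is separable and convex, this expression is submodular in $(\lambda,\mu)$, and partial minimization preserves submodularity (Topkis 1978).

### 2.2 Discounted functions

For a Lipschitz function $f$ on $[l,u]$, define the *discounted function*

$$f^\flat(x)=f(l)+\int_l^x\psi(s)\,ds,\qquad \psi(s)=\inf_{l\le t<s}\frac{f(s)-f(t)}{s-t}.\tag{2}$$

The slope $\psi$ is bounded and upper semicontinuous. It satisfies $\psi\le f'$ almost everywhere, so $f^\flat\le f$. If $f$ is concave, then $f^\flat=f$. If $f$ is nondecreasing, so is $f^\flat$.

**Regular sigmoids.** A *regular sigmoid* is a bounded nondecreasing Lipschitz function $f$ on $[0,\infty)$ that vanishes exactly at $0$, is convex on $[0,z]$, and is concave on $[z,\infty)$, for some $z>0$.

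Its average return $D(s)=f(s)/s$ is nondecreasing on $(0,z]$ and quasi-concave on $[z,\infty)$. Hence $D$ rises to a maximum at some $\tau\ge z$ and then falls. For $s\le\tau$, the infimum in (2) is attained at $t=0$. For $s>\tau$, the function agrees with its concave envelope, so $\psi$ is its left derivative. Therefore

$$f^\flat(x)=\int_0^x\min\{f(s)/s,\ f'(s)\}\,ds.\tag{3}$$

We define

$$\alpha(f)=\inf_{x>0}\frac{f^\flat(x)}{f(x)},\qquad \alpha_0(f)=\inf_{0<x\le z}\frac{f^\flat(x)}{f(x)}.$$

Since $f-f^\flat$ is constant beyond $\tau$, the first infimum may be restricted to $x\le\tau$. Neither number changes when an axis is rescaled.

## 3 Applications

### 3.1 Networks with gains

Consider a network in which a flow $t$ entering arc $(a,b)$ delivers $\gamma_{ab}t$, where $\gamma_{ab}\ge0$. Flows are routed freely, subject to finite bounds on each arc flow and on the net inflow at each node. Let $\mathcal C$ be the set of feasible net inflows at $n$ customer nodes.

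One arc contributes a segment in the direction $\gamma_{ab}e_b-e_a$. Its support function is a convex function of $\gamma_{ab}\lambda_b-\lambda_a$, and so is submodular. We obtain $\mathcal C$ by adding these segments, intersecting with a box, and projecting. Thus $\mathcal C$ is substitutable whenever it is nonempty.

### 3.2 Targeted marketing

The *marketing problem* is

$$\begin{array}{ll}\text{maximize}&\sum_{i=1}^n f_i(x_i)\\ \text{subject to}&x_i=w_i^Ty_i,\quad 0\le y_i\le y^{\max},\quad i=1,\dots,n\\&\sum_{i=1}^ny_i\le Y,\end{array}\tag{4}$$

with $w_i\in\mathbf R^m_+$. This is the model of Udell and Boyd (2015, §3.1) with nonnegative weights. Population sizes and minimum allocations are absorbed into $f_i$.

It is a network with an arc of gain $w_{ij}$ from resource $j$ to group $i$, so its set $\mathcal C$ of feasible $x$ is substitutable. Multiplying $Y$ and $y^{\max}$ by $c$ replaces $\mathcal C$ by $c\,\mathcal C$.

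### 3.3 Other constraint sets

A polymatroid with rank function $r$ has $h(\lambda)=\int_0^\infty r(\{i:\lambda_i>t\})\,dt$, and so is substitutable. The sets arising from (4) need not be polymatroids, even after scaling: with two groups, the frontier can have $m$ different slopes.

Networks with fixed routes are generally not covered. For example, $\{x\ge0: x_1+x_2\le1,\ x_1+x_3\le1\}$ violates submodularity at the prices $(1,1,0)$ and $(1,0,1)$.

## 4 Related work

**Few constraints.** Ağralı and Geunes (2009) and Srivastava and Bullo (2014) approximate sums of sigmoids under a single budget. Udell and Boyd (2016) bound the error of the envelope relaxation by one nonconvexity per constraint. Dey and Xu (2026) show that, under smoothness assumptions, the duality gap vanishes as the number of terms grows with the number of coupling constraints fixed. Our guarantees do not involve the number of constraints.

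**Concave or convex terms.** Greedy allocation is exact for concave terms over a polymatroid (Federgruen and Groenevelt 1986). For convex terms, the closest work is Cardinal and Dumeunier (2008), which extends Cardinal et al (2008). They treat set systems, corresponding to weights in $\{0,1\}$, with one function common to all groups. For the function $x^\kappa$ they obtain, in our normalization, the tight ratio $1/\kappa$. The discrete form of $\int f(s)/s\,ds$ appears in their analysis of concave costs. Our hardness proof for the convex part of a sigmoid follows theirs.

For indivisible goods with complementarities of order $k$, Abraham et al (2012) and Feige et al (2015) obtain ratios $1/k$ and $1/(k+1)$ in their respective models.

Theorem 2 below allows different terms for different groups, arbitrary changes of curvature, and arbitrary nonnegative weights. To our knowledge, no ratio independent of $m$ and $n$ was previously established for (4) with sigmoidal terms.

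**Local search.** Searching with a potential other than the objective goes back to Khanna et al (1998). Gupta et al (2023) use this idea for set cover with Rosenthal's potential, a discrete relative of (2). We combine such a potential with concave envelopes, so that each move is a convex problem.

Our second algorithm uses the partitioning argument of Lovász (1966). Its reweighting step adapts an eigenvector idea used for majority colorings (Girão et al 2017, Knox and Šámal 2018).

**Submodular support functions.** Substitutable polyhedra belong to the class of polybasic polyhedra studied by Fujishige et al (2004). We prove the exchange property that we need directly.

## 5 Complexity

**Hardness of the marketing problem.** The following limits are proved in Appendix B. Both hold with $w_{ij}\in\{0,1\}$ and with the same response $f$ for every group.

**Theorem 1.**

*(a) Fix a regular sigmoid $f$ and $\rho>\min\{\alpha_0(f),2\alpha(f)\}$. It is NP-hard to approximate the optimal value of (4) within ratio $\rho$.*

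*(b) For $c\ge1$, let $v(c)$ be the largest root of $v=c(1-e^{-v})$, and fix $\rho>v(c)$. There is a nonnegative, nondecreasing, piecewise linear sigmoid for which, unless P = NP, no polynomial time algorithm always finds $x\in c\,\mathcal C$ of value at least $\rho p^\star$. Moreover, $v(1+\eta)\le2\eta$, and $v(c)<1$ for $c<e/(e-1)$.*

Taking $c=1$ shows that a constant ratio requires either a restriction on the curves or extra resources.

**Approximation guarantees.** As in Udell and Boyd (2015), we count calls to a convex solver. We treat univariate computations as exact, and discuss precision in §6.

**Theorem 2.** *Let $\mathcal C$ be substitutable and let $f_1,\dots,f_n$ be Lipschitz. Suppose each $f_i^\flat$ has total variation at most $V$, and let $0<\epsilon\le V$. By solving $O(n^4V^2/\epsilon^2)$ convex problems, Algorithm 1 finds $x\in\mathcal C$ with*

$$\sum_{i=1}^nf_i(x_i)\ \ge\ \max_{y\in\mathcal C}\sum_{i=1}^nf_i^\flat(y_i)-\epsilon.$$

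If the $f_i$ are nonnegative and nondecreasing, we can take $u_i=\max_{x\in\mathcal C}x_i$ and $V=\max_if_i(u_i)\le p^\star$. Using the tolerance $\epsilon V$ gives a relative bound.

**Corollary 1.** *Let $\mathcal C\subseteq\mathbf R^n_+$ be substitutable, let each $f_i$ be a regular sigmoid, and let $0<\epsilon<1$. Then $O(n^4/\epsilon^2)$ convex problems suffice to find a feasible point of value at least $(\min_i\alpha(f_i)-\epsilon)p^\star$.*

So the approximation threshold of a regular sigmoid lies between $\alpha(f)$ and $2\alpha(f)$. It equals $\alpha(f)$ whenever $\alpha(f)=\alpha_0(f)$.

**Extra resources.** The next result makes no assumption on curvature, and its bounds do not involve the Lipschitz constants. Here $p^\star$ is still the optimal value over $\mathcal C$.

**Theorem 3.** *Let each $f_i$ be nonnegative, nondecreasing and Lipschitz on $[0,\infty)$, and let $0<\epsilon<1$.*

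*(a) If $\mathcal C\subseteq\mathbf R^n_+$ is substitutable, then $O(n^4/\epsilon^2)$ convex problems suffice to find $x\in4\,\mathcal C$ of value at least $(1-\epsilon)p^\star$.*

*(b) For the marketing problem and any $\eta>0$, we can find $x\in(1+\eta)\,\mathcal C$ of value at least*

$$(1-\epsilon)\,\frac{2\eta}{1+3\eta}\,p^\star.$$

*This takes one linear program and further arithmetic operations. The size of the program and the number of operations are polynomial in $n$, $m$, $1/\eta$ and $1/\epsilon$.*

By Theorem 1(b), the coefficient $2$ in part (b) is optimal as $\eta\to0$, unless P = NP.

## 6 Method

Our main algorithm is a local search. A move sets one coordinate freely and may lower all the others. Progress is measured by a potential $\Phi(x)=\sum_k\phi_k(x_k)$, with each $\phi_k$ continuous.

Choosing what to lower is itself a nonconvex problem. To avoid it, we use a *loss bound* at the current point $x$. This is a continuous convex function $L_k$ on $[0,x_k-l_k]$ such that

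$$L_k(0)=0,\qquad L_k(d)\ge\phi_k(x_k)-\phi_k(x_k-d).\tag{5}$$

Cover each $[l_i,u_i]$ by closed intervals, called *cells*, on which $\phi_i$ varies by at most $\delta$. For a coordinate $i$ and one of its cells $J$, the subproblem is

$$\begin{array}{ll}\text{minimize}&\sum_{k\ne i}L_k(x_k-v_k)\\ \text{subject to}&v\in\mathcal C,\quad v_i\in J,\quad v_k\le x_k\ \ (k\ne i).\end{array}\tag{6}$$

> **Algorithm 1** Discounted local search
>
> **given** $x\in\mathcal C$ and a tolerance $\delta>0$
>
> **repeat**
> 1. **form** the loss bounds at $x$
> 2. **solve** (6) for every $i$ and $J$, skipping infeasible subproblems
> 3. **if** a computed solution $v$ has $\Phi(v)>\Phi(x)+\delta$, set $x\leftarrow v$; **else return** $x$

**Potential and loss.** For Theorem 2 we choose

$$\phi_k=f_k^\flat,\qquad L_k(d)=f_k(x_k)-\hat f_k(x_k-d),\tag{7}$$

where $\hat f_k$ is the concave envelope of $f_k$ on $[l_k,x_k]$. Then (6) is the envelope relaxation of Udell and Boyd on a rectangle, with one term omitted.

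The loss bound is built from $f_k$, although it must bound the loss in $f_k^\flat$. Lemma 2 shows that it does. This pairing is what converts local optimality for the discounted objective into a global bound for the true one.

**Precision.** Solving (6) and evaluating $\Phi$ to within $\delta/4$ changes only the constants in the analysis. For nondecreasing $f_k$, we may replace $\hat f_k$ by the envelope of samples between which $f_k$ rises by at most $\delta/(4n)$. For the marketing problem, (6) then becomes a linear program, and rounding allocations down keeps their bit length bounded. Corollary 1 therefore gives a polynomial time algorithm for (4) with efficiently computable curves.

### 6.1 Extensions

**A fourfold budget.** For Theorem 3(a), we run Algorithm 1 on $4\,\mathcal C$ with a different potential. A nondecreasing function is a mixture of steps, and we replace the step at $t$ by a ramp from $t$ to $2t$.

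**A small surplus.** For Theorem 3(b), we round a linear program whose solution is a collection of requests for bundles of resources. We divide the requests into classes within which they overlap little, and serve the best class. Overlapping requests share the shortfall. This sharing is the source of the factor $2$.

## 7 Examples

### 7.1 Hill and Weibull curves

Suppose a regular sigmoid has elasticity $sf'(s)/f(s)\le\kappa$, where $\kappa>1$. Then (3) gives $f^\flat\ge f/\kappa$. If also $f(s)\sim s^\kappa$ as $s\to0$, then $f^\flat(s)/f(s)\to1/\kappa$, and so

$$\alpha(f)=\alpha_0(f)=1/\kappa.$$

Both conditions hold for the Hill curve $s^\kappa/(1+s^\kappa)$ and the Weibull curve $1-\exp(-s^\kappa)$. For either curve, with arbitrary populations and nonnegative weights, the ratio $1/\kappa-\epsilon$ is attainable and $1/\kappa+\epsilon$ is NP-hard.

### 7.2 Logistic curves

Let $f(s)=\mathrm{logistic}(s-b)-\mathrm{logistic}(-b)$ with $b>0$, so that $z=b$. Since $(\log f')'\le1$, we have $f(s)\ge(1-e^{-s})f'(s)$, and the elasticity is at most $1+s$. On $[z,\tau]$ the elasticity $f'/D$ is nonincreasing. Hence $\alpha(f)\ge1/(1+b)$.

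On $[0,b-\log b]$ we have $f(s)=(1+O(1/b))e^{-b}(e^s-1)$. Evaluating $f^\flat/f$ at the right endpoint shows that $\alpha(f)\sim1/b$ as $b\to\infty$.

The threshold is exactly $\alpha(f)$ when $b\ge10$. Because $D/f'$ is nondecreasing on $[z,\tau]$, we have $\alpha=\alpha_0$ provided $f^\flat(z)/f(z)\le D(z)/f'(z)$. Here this condition reads $bf^\flat(b)\le\tanh^2(b/2)$. Using $f(s)\le e^{-b}(e^s-1)$ and $1/k\le3/(k+2)$,

$$bf^\flat(b)=\int_0^bf(s)\,ds+\int_0^b\frac{b-s}{s}f(s)\,ds\le\log2+e^{-b}\sum_{k\ge1}\frac{b^{k+1}}{k\,(k+1)!}\le\log2+\frac3b.$$

For $b\ge10$, this is less than $0.994<\tanh^2(5)$.

## 8 Conclusion and future work

With substitutable resources, sums of regular sigmoids can be approximated within a ratio that depends only on the curves. In the marketing problem, any fixed surplus of resources gives a constant ratio for all nonnegative nondecreasing Lipschitz responses. Two gaps remain open.

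**The remaining sigmoids.** When $\alpha(f)<\alpha_0(f)$, we have located the threshold only within a factor of two. Can sharing shortfalls, as in Theorem 3(b), improve on $\alpha(f)$ without extra resources?

**The price of the optimum.** The resource factor needed to match $p^\star$ efficiently, to any relative tolerance, lies between $e/(e-1)$ and $4$ unless P = NP. What is its exact value?

## A Convergence proof

We prove three lemmas and then deduce Theorem 2.

**Exchanges.** The first lemma splits the step from $x$ to any other feasible point into moves available to the algorithm.

**Lemma 1.** *Let $\mathcal C$ be substitutable and $x,y\in\mathcal C$. Put $g=(y-x)_+$, $\ell=(x-y)_+$ and $I=\{i:g_i>0\}$. There are vectors $d^i\ge0$, for $i\in I\cup\{0\}$, with $\sum_id^i=\ell$ such that*

$$x-d^0\in\mathcal C,\qquad x+g_ie_i-d^i\in\mathcal C\quad(i\in I).$$

*Proof.* Write $g_0e_0=0$. As $(d^i)$ ranges over the nonnegative decompositions of $\ell$, the tuples $(x+g_ie_i-d^i)_i$ form a compact convex set. Suppose this set misses $\mathcal C^{I\cup\{0\}}$. Strict separation gives vectors $\lambda^i$ such that every decomposition satisfies

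$$\sum_i(\lambda^i)^T(x+g_ie_i-d^i)>\sum_ih(\lambda^i).$$

Let $\bar\lambda=\bigvee_i\lambda^i$ and $S(\lambda)=h(\lambda)-\lambda^Tx$. Choose the decomposition that assigns all of $\ell_k$ to an index $i$ maximizing $\lambda^i_k$. Then

$$\sum_iS(\lambda^i)<\sum_{i\in I}\lambda^i_ig_i-\bar\lambda^T\ell\le\bar\lambda^T(y-x)\le S(\bar\lambda).$$

But $S$ is submodular and nonnegative, so $S(\lambda\vee\mu)\le S(\lambda)+S(\mu)$. This gives $S(\bar\lambda)\le\sum_iS(\lambda^i)$, a contradiction. □

**Loss bounds.**

**Lemma 2.** *The choice (7) satisfies (5).*

*Proof.* Drop the index $k$. The envelope $\hat f$ on $[l,x]$ is concave and Lipschitz, and $\hat f(x)=f(x)$. So $L$ is continuous and convex, with $L(0)=0$. It suffices to show that $\psi(s)\le\hat f'(s)$ at each $s\in(l,x)$ where $f$ and $\hat f$ are differentiable, and then to integrate over $[x-d,x]$.

If $\hat f(s)=f(s)$, then $s$ minimizes $\hat f-f$, so $\hat f'(s)=f'(s)\ge\psi(s)$.

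Otherwise, $(s,\hat f(s))$ lies strictly inside a chord joining $(t,f(t))$ and $(t',f(t'))$, with $t<s<t'$. The tangent to $\hat f$ at $s$ majorizes $f$, so it contains this chord. Hence

$$\psi(s)\le\frac{f(s)-f(t)}{s-t}\le\frac{\hat f(s)-f(t)}{s-t}=\hat f'(s).\qquad\square$$

**Termination.**

**Lemma 3.** *Suppose (5) holds at every iterate, and each $\phi_k$ has total variation at most $V$. With a suitable choice of cells, Algorithm 1 stops after at most $(nV/\delta+1)\,n\lceil V/\delta\rceil$ subproblems. Its output $x$ satisfies*

$$\phi_i(v_i)-\phi_i(x_i)\le\sum_{k\ne i}L_k(x_k-v_k)+2\delta\tag{8}$$

*for every $i$ and every $v\in\mathcal C$ with $v_k\le x_k$ for all $k\ne i$.*

*Proof.* Each coordinate needs at most $\lceil V/\delta\rceil$ cells. The range of $\Phi$ has length at most $nV$, and each move gains more than $\delta$. This proves the count.

Given $v$, let $\tilde v$ be the computed solution of (6) for a cell containing $v_i$. The stopping rule, (5), and the optimality of $\tilde v$ give

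$$\begin{aligned}\delta\ge\Phi(\tilde v)-\Phi(x)&\ge\phi_i(\tilde v_i)-\phi_i(x_i)-\sum_{k\ne i}L_k(x_k-\tilde v_k)\\&\ge\phi_i(v_i)-\delta-\phi_i(x_i)-\sum_{k\ne i}L_k(x_k-v_k).\qquad\square\end{aligned}$$

**Proof of Theorem 2.** Use (7) with $\delta=\epsilon/(2n+2)$. Lemma 3 gives the number of subproblems. Let $x$ be the output, fix $y\in\mathcal C$, and apply Lemma 1. Write $L(d)=\sum_kL_k(d_k)$.

For $i\in I$ we have $d^i_i=0$, so (8) gives

$$f_i^\flat(y_i)-f_i^\flat(x_i)\le L(d^i)+2\delta.$$

Applying (8) to $x-d^0$ with $i=1$, and using (5) on the first coordinate, gives $0\le L(d^0)+2\delta$.

A univariate convex function that vanishes at zero is superadditive on nonnegative arguments. Hence $\sum_iL(d^i)\le L(\ell)$. Summing the inequalities and using $\hat f_k\ge f_k$, we obtain

$$\sum_{i\in I}\big(f_i^\flat(y_i)-f_i^\flat(x_i)\big)\le L(\ell)+\epsilon\le\sum_{k\notin I}\big(f_k(x_k)-f_k(y_k)\big)+\epsilon.$$

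Finally, use $f_i^\flat(x_i)\le f_i(x_i)$ on the left and $f_k(y_k)\ge f_k^\flat(y_k)$ on the right, and rearrange. □

## B Hardness of approximation

We use a result of Feige (1998) and Feige et al (2004), in the form used by Cardinal and Dumeunier (2008, proof of Theorem 3). Fix constants $\gamma,A,K_0>0$. Given an integer $K\ge K_0$ and a family of subsets of a finite set $U$, each of size $|U|/K$, it is NP-hard to distinguish the following cases.

- **Yes:** some $K$ of the sets partition $U$.
- **No:** for every $k\le AK$, any $k$ sets cover at most a fraction $1-(1-1/K)^k+\gamma$ of $U$.

By taking $A$ and $K_0$ large and adjusting $\gamma$, we may assume that the fraction in the No case is at most $1-e^{-k/K}+\gamma$ for every $k$.

Fix a rational $a>0$. Create a group for each set, and a resource of supply $aK/|U|$ for each element. Let $w$ be the incidence matrix and $y^{\max}=Y$. Every feasible $x$ has $x_i\le a$ and $\sum_ix_i\le aK$. In the Yes case, $p^\star\ge Kf(a)$. In the No case, every set $T$ of groups satisfies

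$$\sum_{i\in T}x_i\le aK\big(1-e^{-|T|/K}+\gamma\big).\tag{9}$$

We also use the elementary inequality

$$1-e^{-v}\le\frac{2v}{2+v},\qquad v\ge0.\tag{10}$$

**The convex part.** Let $a\le z$. On $[0,a]$ we can write $f(x)=\int(x-s)_+\,d\nu(s)$ for a finite nonnegative measure $\nu$ on $[0,a)$. Applying (9) to $T=\{i:x_i>s\}$ gives

$$\frac1K\sum_i(x_i-s)_+\le\sup_{v\ge0}\big(a(1-e^{-v})-sv\big)+a\gamma=\int_0^a\frac{(t-s)_+}{t}\,dt+a\gamma.$$

Integrating against $\nu$ shows that $p^\star\le K(f^\flat(a)+O(\gamma))$ in the No case. Choosing $a$ and then $\gamma$ proves hardness for every $\rho>\alpha_0(f)$.

**Beyond the inflection point.** Let $a\le\tau$. Extend $D$ continuously to $0$. It is nondecreasing on $[0,a]$, so $D(x)=\nu([0,x])$ for a finite nonnegative measure $\nu$. Thus

$$f(x)=\int x\,\mathbf 1\{x\ge s\}\,d\nu(s),\qquad f^\flat(a)=\int(a-s)\,d\nu(s).$$

Fix $s\in(0,a]$, let $T=\{i:x_i\ge s\}$, and write $\sum_{i\in T}x_i=aK\beta$. Then $\beta\le1$ and $|T|/K\le a\beta/s$. By (9) and (10),

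$$\beta\le\frac{2\beta}{2s/a+\beta}+\gamma.$$

Hence $\beta\,(\beta-2(1-s/a))\le3\gamma$, and so $\beta\le2(1-s/a)+\sqrt{3\gamma}$. This bound also holds at $s=0$. Integrating against $\nu$ gives

$$p^\star\le K\big(2f^\flat(a)+\sqrt{3\gamma}\,f(a)\big)$$

in the No case. This proves hardness for every $\rho>2\alpha(f)$, and completes Theorem 1(a).

**Extra resources.** Take $a=1$. Let $f$ be $0$ up to $1-\gamma$, equal to $1$ from $1$ onward, and linear in between. In the Yes case, $p^\star\ge K$.

In the No case, let $x\in c\,\mathcal C$ have $vK$ coordinates above $1-\gamma$. Its value is at most $vK$, and (9) gives

$$(1-\gamma)v\le c(1-e^{-v}+\gamma).$$

The solutions $v$ stay bounded as $\gamma\to0$, and all their limit points are at most $v(c)$. So $v<\rho$ for small enough $\gamma$, and an algorithm as in Theorem 1(b) would distinguish the two cases.

Inequality (10) gives $v(c)\le2(c-1)$. By concavity of $1-e^{-v}$, we have $v(c)<1$ when $c(1-1/e)<1$. □

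## C Extra resources

We prove Theorem 3. Subtracting constants, we may assume $f_i(0)=0$. Let $u_i=\max_{x\in\mathcal C}x_i$ and $V=\max_if_i(u_i)\le p^\star$. The case $V=0$ is trivial.

### C.1 A fourfold budget

Replace $f_i$ by the constant $f_i(u_i)$ beyond $u_i$. This leaves $p^\star$ unchanged and can only lower the value of the output. Run Algorithm 1 on $4\,\mathcal C$, with domains $[0,4u_k]$, tolerance $\delta=\epsilon V/(2n)$, and

$$\phi_k(x)=\int_0^x\frac{\min\{x-t,t\}}{t}f_k'(t)\,dt,\qquad L_k(d)=\int_0^{x_k}\frac{(\min\{x_k,2t\}-x_k+d)_+}{t}f_k'(t)\,dt.$$

The ramp from $t$ to $2t$ has slope at most $1/t$ and is constant beyond $2t$, so (5) holds. Also $L_k\ge0$, the function $\phi_k$ is nondecreasing, and

$$f_k(x/2)\le\phi_k(x)\le f_k(x).$$

Lemma 3 bounds the number of subproblems by $O(n^4/\epsilon^2)$.

Let $x$ be the output and let $y$ be optimal in $\mathcal C$. Apply Lemma 1 to $x$ and $4y$. If $x_i<2y_i$, put $\beta=(2y_i-x_i)/(4y_i-x_i)\le1/2$. The point $x+\beta(g_ie_i-d^i)$ lies in $4\,\mathcal C$ and has $i$th coordinate $2y_i$. By (8) and convexity,

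$$f_i(y_i)-f_i(x_i)\le\phi_i(2y_i)-\phi_i(x_i)\le\tfrac12L(d^i)+2\delta.$$

If $x_k>4y_k$, the fraction in the integral for $L_k(x_k-4y_k)$ is at most $2$ and vanishes for $t\le2y_k$. Hence $L_k(x_k-4y_k)\le2(f_k(x_k)-f_k(y_k))$. Summing, and using superadditivity and the monotonicity of $f_k$,

$$\sum_{x_i<2y_i}\big(f_i(y_i)-f_i(x_i)\big)\le\sum_{x_k\ge2y_k}\big(f_k(x_k)-f_k(y_k)\big)+2n\delta.$$

Thus $\sum_if_i(x_i)\ge p^\star-\epsilon V\ge(1-\epsilon)p^\star$. □

### C.2 A small surplus

Discard empty resources and rescale so that $Y=\mathbf 1$. Put $\gamma=\epsilon/4$ and $\theta=\eta/(1+\eta)$.

**Requests.** For each group, choose a set $S_i\subseteq[0,u_i]$ of $O(n/\gamma)$ levels, containing $0$, such that rounding down to $S_i$ lowers $f_i$ by at most $\gamma V/n$. Solve the following linear program in $q_{is}\ge0$ and $\xi_{is}\in\mathbf R^m$, for $s\in S_i$:

$$\begin{array}{ll}\text{maximize}&\sum_{i,s}q_{is}f_i(s)\\ \text{subject to}&0\le\xi_{is}\le q_{is}(y^{\max}\wedge\mathbf 1),\quad w_i^T\xi_{is}\ge s\,q_{is}\\&\sum_sq_{is}\le1,\quad\sum_{i,s}\xi_{is}\le\mathbf 1.\end{array}$$

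Its value is at least $p^\star-\gamma V$. Let $N=\lceil\sum_i|S_i|/\gamma\rceil$. For each $i$ and each $s>0$ with $q_{is}>0$, create $\lfloor Nq_{is}\rfloor$ *requests* by group $i$ for the bundle $\xi_{is}/q_{is}$.

For a request $r$, write $b_r$ for its bundle, and $w_r$ and $f_r$ for its group's data. Set $b_{rj}=0$ wherever $w_{rj}=0$, and put $a_r=w_r^Tb_r>0$. Each group has at most $N$ requests, so there are $R\le nN$ in all. They satisfy

$$\sum_rb_r\le N\mathbf 1,\qquad\sum_rf_r(a_r)\ge N(1-2\gamma)p^\star.\tag{11}$$

**Weights.** The nonnegative matrix

$$P_{rr'}=\frac1{Na_r}\sum_jw_{rj}b_{rj}b_{r'j}$$

has row sums at most $1$, by (11). So the linear system $\pi=\mathbf 1+(1-\gamma)P^T\pi$ has a unique solution, and

$$\pi\ge\mathbf 1,\qquad\mathbf 1^T\pi\le R/\gamma,\qquad P^T\pi\le\pi/(1-\gamma).$$

Let $\omega_{rj}=\pi_rw_{rj}/a_r$. For $r\ne r'$, define the symmetric *conflict*

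$$c_{rr'}=\sum_jb_{rj}b_{r'j}\frac{\omega_{rj}\,\omega_{r'j}}{\omega_{rj}+\omega_{r'j}},$$

omitting terms with $b_{rj}b_{r'j}=0$. Since $\omega\omega'/(\omega+\omega')\le(\omega+\omega')/4$,

$$\sum_{r'\ne r}c_{rr'}\le\frac N4\sum_{r'}\big(\pi_rP_{rr'}+\pi_{r'}P_{r'r}\big)\le\frac{N\pi_r}{2(1-\gamma)}.\tag{12}$$

**Classes.** Distribute the requests among

$$M=N-1+\left\lceil\frac{N}{2\theta(1-\gamma)^2}\right\rceil$$

classes, with at most one request from each group in each class. For any request $r$, at least $M-N+1$ classes contain no other request from its group. By (12), one of these has total conflict at most $(1-\gamma)\theta\pi_r$ with $r$.

Whenever a request $r$ has conflict greater than $\theta\pi_r$ with its own class, move it to such a class. This lowers the sum of conflicts within classes by at least $\gamma\theta$. By (12), that sum starts at no more than $NR/\gamma$. So after at most $NR/(\gamma^2\theta)$ moves, every request has conflict at most $\theta\pi_r$ with its own class.

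**Serving a class.** Fix a class $T$. For $r\in T$, allocate

$$y_{rj}=b_{rj}\Big(1-\sum_{r'\in T\setminus\{r\}}b_{r'j}\frac{\omega_{r'j}}{\omega_{rj}+\omega_{r'j}}\Big)_+,$$

with $y_{rj}=0$ if $b_{rj}=0$. Then $y_r\le b_r\le y^{\max}$.

To check the supply of resource $j$, consider a race. Each $r\in T$ enters independently with probability $b_{rj}$, and finishes after an independent exponential time of rate $\omega_{rj}$. By the union bound, $r$ enters and wins with probability at least $y_{rj}$. These events are disjoint, so $\sum_{r\in T}y_{rj}\le1$. The allocation is therefore feasible, and

$$w_r^Ty_r\ge a_r-\frac{a_r}{\pi_r}\sum_{r'\in T\setminus\{r\}}c_{rr'}\ge(1-\theta)a_r=\frac{a_r}{1+\eta}.$$

After multiplying the allocation by $1+\eta$, every request in $T$ receives at least $a_r$. By (11), the best class has value at least

$$\frac NM(1-2\gamma)p^\star\ge(1-2\gamma)(1-\gamma)^2\frac{2\theta}{1+2\theta}\,p^\star\ge(1-\epsilon)\frac{2\eta}{1+3\eta}\,p^\star.\qquad\square$$

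## References

Abraham I, Babaioff M, Dughmi S, Roughgarden T (2012) Combinatorial auctions with restricted complements. In: ACM Conference on Electronic Commerce

Ağralı S, Geunes J (2009) Solving knapsack problems with S-curve return functions. European Journal of Operational Research 193(2):605–615

Cardinal J, Dumeunier C (2008) Set covering problems with general objective functions. arXiv:0802.2184

Cardinal J, Fiorini S, Joret G (2008) Tight results on minimum entropy set cover. Algorithmica 51(1):49–60

Dey S, Xu J (2026) Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective. arXiv:2601.19003

Federgruen A, Groenevelt H (1986) The greedy procedure for resource allocation problems: necessary and sufficient conditions for optimality. Operations Research 34(6):909–918

Feige U (1998) A threshold of ln n for approximating set cover. Journal of the ACM 45(4):634–652

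Feige U, Lovász L, Tetali P (2004) Approximating min sum set cover. Algorithmica 40(4):219–234

Feige U, Feldman M, Immorlica N, Izsak R, Lucier B, Syrgkanis V (2015) A unifying hierarchy of valuations with complements and substitutes. In: AAAI Conference on Artificial Intelligence

Fujishige S, Makino K, Takabatake T, Kashiwabara K (2004) Polybasic polyhedra: structure of polyhedra with edge vectors of support size at most 2. Discrete Mathematics 280:13–27

Girão A, Kittipassorn T, Popielarz K (2017) Generalized majority colourings of digraphs. Combinatorics, Probability and Computing 26(6):850–855

Gupta A, Lee E, Li J (2023) A local search-based approach for set covering. In: Symposium on Simplicity in Algorithms. arXiv:2211.04444

Khanna S, Motwani R, Sudan M, Vazirani U (1998) On syntactic versus computational views of approximability. SIAM Journal on Computing 28(1):164–191

Knox F, Šámal R (2018) Linear bound for majority colourings of digraphs. Electronic Journal of Combinatorics 25(3)

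Lovász L (1966) On decomposition of graphs. Studia Scientiarum Mathematicarum Hungarica 1:237–238

Srivastava V, Bullo F (2014) Knapsack problems with sigmoid utilities: approximation algorithms via hybrid optimization. European Journal of Operational Research 236(2):488–498

Topkis D (1978) Minimizing a submodular function on a lattice. Operations Research 26(2):305–321

Udell M, Boyd S (2015) Maximizing a sum of sigmoids. Manuscript

Udell M, Boyd S (2016) Bounding duality gap for separable problems with linear constraints. Computational Optimization and Applications 64(2):355–378
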